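# Every Client Is a Central Client: One Client's Models Determine All Training Records in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning is expected to protect data because no participant hears from all the others. We prove that this arrangement gives no information-theoretic protection, and we determine how soon the data are exposed. Suppose the DeceFL algorithm of Yuan et al. trains a logistic regression on $m$ records spread over any connected graph. For almost every dataset, no other dataset of at most $m$ records reproduces the first $m$ models of any one client. With at least $m$ features, $m-1$ models do not suffice. For a sigmoid network of any depth with $h$ first-layer units, $D+\lceil m/h\rceil$ models suffice, where $D$ is the distance to the farthest client. We find the exact number when the feature dimension is large. At most two more models determine which records are held together and, within any countable family, the mixing matrix. We also treat ReLU networks, minibatches, time-varying graphs and securely aggregated FedAvg. The proofs use the Ax–Schanuel theorem. They establish uniqueness and do not give an efficient attack.

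---

Federated learning lets institutions train one model while each keeps its own records. In FedAvg [1] a server collects the local models, and in swarm learning (SL) [2] a changing leader does so. Yuan et al. [3] proposed DeceFL, which applies decentralized gradient descent [4] so that clients talk only to their neighbors. The first advantage they list is that no client receives everyone's information, so that data leakage is avoided. They leave open what a semi-honest client can learn.

Gradients can reveal training inputs [5], [6], and attacks on neighbors in decentralized training are known [7]. El Mrini, Cyffers and Bellet [8] reach more distant clients. For gossip averaging, they decide by linear algebra which values are exposed, and some values can stay hidden. For gradient descent, they estimate gradients by modeling each as a constant plus noise, with a known mixing matrix. Recent work studies lattice attacks on neighborhood aggregates [9] and mutual-information bounds [10].

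These approaches do not decide whether the records themselves are determined. A client sees mixtures of gradients evaluated at hidden models, and every iteration adds new unknown gradients. Even in centralized training, the reconstruction guarantees we know of concern small batches [11], [12], one unknown record [13], infinite width [14], or random features [15]. Counting equations suggests that the data are exposed once the observed numbers outnumber the unknown ones [15], [16]. Counting is not a proof: least-squares training depends only on first and second moments, however long it runs.

Here we prove that a single client's own models determine the whole dataset. The result has four features:

1. It is exact and global. Every competing dataset of at most the same size is excluded, including distant and degenerate ones.
2. It holds for every connected graph and every depth and width, with no linearization of training.
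3. The number of iterations is exactly optimal when the feature dimension is large.
4. The grouping of records into clients and the network are determined too.

## What one client learns

### A. Problem formulation

There are $m$ records $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$, with $p\ge2$. The features form the rows of $X\in\mathbb R^{m\times p}$. Record $i$ belongs to client $k(i)\in\{1,\dots,K\}$, and client $k$ holds $m_k$ records.

The model is a fully connected network with $L\ge1$ layers, $h$ units in the first layer and one unit in the last. Its parameter is $w=(U^l,b^l)_{l\le L}\in\mathbb R^n$, and it computes

$$s^0=x,\qquad z^l=U^ls^{l-1}+b^l,\qquad s^l=\sigma(z^l),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$

The loss is $\ell(w;x,y)=-y\log s^L-(1-y)\log(1-s^L)$. Logistic regression is the case $L=h=1$, $n=p+1$. DeceFL starts all clients at $w^0$ and iterates

$$w_k(t+1)=\sum_jW_{kj}w_j(t)-\eta_t\nabla F_k(w_k(t)),\qquad F_k(w)=\frac1{m_k}\sum_{i:\,k(i)=k}\ell(w;x_i,y_i)+\frac\rho2\|w\|^2. \tag{1}$$

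An *instance* consists of $W$, the owners $k(\cdot)$, the labels and $X$. The observer is an arbitrary client, numbered 1, who follows the protocol. Its *view* is

$$Y=(w_1(1),\dots,w_1(T)).$$

We do not use its own records or the individual messages of its neighbors.

The architecture, $w^0$, $\rho$ and the rates $\eta_t$ are public. So is a countable set $\mathcal W$ of mixing matrices containing $W$. The choice $\mathcal W=\{W\}$ describes a known network. The Metropolis matrices of all graphs describe an unknown one.

A *rival* is an instance with $W'\in\mathcal W$ and $m'\le m$ records that satisfies Assumption 1 below. Its features, labels and owners are arbitrary. A size bound is needed because duplicating every record leaves (1) unchanged.

### B. The identification threshold

**Assumption 1.** The matrix $W$ is symmetric and stochastic, and its graph is connected. Every client has a record. Moreover $\rho\ge0$, $\eta_t>0$ and $\rho\eta_t<W_{kk}$ for all $k,t$.

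**Assumption 2.** In $w^0$, each $U^l$ has nonzero entries and rows that are linearly independent over $\mathbb Q$. No two rows of $U^1$ are parallel.

Assumption 2 holds almost surely for any initialization with a density.

Let $d_i$ be the graph distance from client 1 to client $k(i)$. Put $D=\max_id_i$ and $m_{\ge d}=\#\{i:d_i\ge d\}$, and define

$$T^*=\max_{0\le d\le D}\Big(d+\Big\lceil\frac{m_{\ge d}}h\Big\rceil\Big),\qquad T_*=\max_{0\le d\le D}\Big(d+\Big\lceil\frac{p\,m_{\ge d}}n\Big\rceil\Big).$$

**Theorem 1.** *Under Assumptions 1 and 2, fix everything except $X$. The following hold for Lebesgue-almost every $X$.*

*(i) If $T\ge T^*$, every rival with the same view has $m'=m$ and, after renumbering, the same records and labels.*

*(ii) If also $T\ge D+3$, such a rival has the same owners and mixing matrix, after renumbering the clients other than client 1.*

*(iii) If $T<T_*$, a continuum of feature matrices give the same view, with $W$, the owners and the labels unchanged.*

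*(iv) Suppose $T\ge T^*$ and $\mathcal W$ is finite. For every $R$ there are $C,\varepsilon_0>0$, depending on the instance, with the following property. Every rival with $\|X'\|\le R$ whose view is within $\varepsilon\le\varepsilon_0$ of $Y$ has $m'=m$ and, after renumbering, $y'=y$ and $\|X'-X\|\le C\varepsilon$.*

*Furthermore, $T_*=T^*$ whenever $p\ge(n-hp)m/h$.*

*Proof:* Supplementary Information, Section S3. ∎

The number $n-hp$ counts the parameters outside $U^1$ and does not depend on $p$. The threshold is therefore exact for logistic regression when $p\ge m$, and for one hidden layer when $p\ge3m$.

Every distance from $0$ to $D$ is attained by a record, so $m_{\ge d}\le m-d$. For logistic regression this gives

$$T^*=m\quad\text{on every connected graph.}$$

Next let $L\ge2$, and replace the hidden sigmoids by $\max(z,\kappa z)$, where $0\le\kappa<1$ and the slope at zero is taken to be $\kappa$. The output unit remains a sigmoid. Call an instance *live* if, for every record, every $t<T$ and every hidden layer, some unit has nonzero slope on that record at both times $t$ and $t+1$.

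With leaky ReLU ($\kappa>0$), every instance is live. With plain ReLU some such condition is necessary. A record whose first-layer preactivations stay negative can be perturbed without any effect.

**Theorem 2.** *For these networks, under Assumption 1, the following holds for almost every $w^0$ and almost every $X$. Suppose $T\ge m+1$ and the instance is live. Then the conclusion of Theorem 1(i) holds for every live rival, and for every rival with the same $W$ and the same sizes $m_k$. If also $T\ge D+3$, so does the conclusion of Theorem 1(ii).*

*Proof:* Supplementary Information, Section S4. ∎

### C. General training schedules

Theorem 1 follows from a statement about sigmoid networks that does not mention a graph.

A *run* has labels $y\in\{0,1\}^m$, a finite totally ordered set $E$ of *events*, and a finite set $O$ of *observations*. Event $e$ evaluates the gradient of record $i(e)$ at a model $w_e$. The set $E_i$ of events of record $i$ is nonempty. The models are

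$$w_a=\alpha_aw^0-\sum_{f\in E}\Phi_{af}\,\nabla\ell(w_f;x_{i(f)},y_{i(f)}),\qquad a\in E\cup O. \tag{2}$$

Here $\alpha_a>0$ and $\Phi_{af}\ge0$ are constants, and $\Phi_{ef}=0$ for events $f\ge e$. The view is $Y(X)=(w_o)_{o\in O}$. We require two properties.

- **(R1)** Every event $e$ has $\Phi_{oe}>0$ for some observation $o$.
- **(R2)** If $e\in E_i$ is not the first event of $E_i$, there is an $f$ with $\Phi_{ef}>0$ and $\Phi_{\tilde ef}=0$ for all $\tilde e<e$ in $E_i$.

Thus every gradient reaches the observer, and a record is reused only after its model has absorbed a new gradient.

**Theorem 3.** *Let Assumption 2 hold, and consider a run such that*

$$h\cdot\operatorname{rank}\,(\Phi_{oe})_{o\in O,\ i(e)\in I}\ \ge\ |I|\qquad\text{for every set } I \text{ of records}. \tag{3}$$

*Consider a second run with $m'\le m$ records, the same set $O$ and the same $(\alpha_o)_{o\in O}$. For almost every $X$ and every $X'$, the equality $Y(X)=Y'(X')$ implies that the two computations coincide. That is, there are bijections of records and of events that carry $X,y,i(\cdot),\alpha,\Phi$ to their primed counterparts.*

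*Proof:* Supplementary Information, Section S2. ∎

The closest earlier guarantees are for centralized training. Wang, Lee and Lei [11] approximately recover $\tilde O(p^{1/4})$ records from one gradient of a network of width $\tilde\Omega(p)$, by an efficient algorithm. Iurada et al. [15] prove approximate identification for random features when $n\gg mp\log^2p$ and $m=O(p)$. They assume that the span of the training features is known, and they show that no record is missed when $m=2$. Theorem 3 gives exact identification of all records, for any $m$ and $p$, with every layer trained and the intermediate models hidden.

### D. An illustrative example

Take four clients and the edges 1–2, 2–3 and 2–4, each of weight $1/4$.

*1) Averaging.* The example in [3] uses $F_k(w)=\frac12(w-c_k)^2$ and $w_k(0)=c_k$. This iteration is linear and symmetric in clients 3 and 4. Client 1 never learns more about their values than $c_3+c_4$.

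*2) FedAvg and SL.* Now give each client ten records with $p\ge40$, and train a logistic regression. With one gradient step per aggregation, both methods are gradient descent on the pooled data. Forty global models determine the records, by Theorem 1 with $K=1$. These models do not depend on who holds which record.

*3) DeceFL.* Client 1 has only one neighbor. Its first forty models determine all forty records, their division into four datasets, and the graph. Thirty-nine models do not determine the records.

*4) Summary.* The privacy seen in averaging does not carry over to classification. In this example, removing the server does not delay the exposure of the records, and it exposes their grouping as well.

## Applications

### A. Eavesdropping, changing topologies and secure aggregation

In the next statement, rivals have at most $m$ records. They follow schedules of the same kind, from any fixed countable family, with the same $w^0$, $\eta_t$ and $\rho$.

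**Corollary 1.** *For a sigmoid network under Assumption 2, put $R=\lceil m/h\rceil$. For almost every $X$, each of the following determines all records and labels.*

*(a) Under Assumption 1, the models of one client at any $R$ distinct times greater than $D$.*

*(b) For DeceFL with symmetric stochastic matrices $W(t)$, the models of one client at times $P,2P,\dots,RP$. Here $\rho\eta_t<W_{kk}(t)$, every $B$ consecutive graphs have a connected union, and $P=(K-1)B+1$.*

*(c) For FedAvg or SL with local minibatch steps, any $R$ global models from distinct rounds, provided that $\rho\eta_t<1$ and every record is used in every round.*

*Proof:* Supplementary Information, Section S3. ∎

Part (c) uses only aggregates, so secure aggregation does not affect it. An algorithmic attack on such aggregates appears in [17].

By part (a), a single trained model and its initialization suffice when $h\ge m$. With one hidden layer and $h=m$, that model has $m(p+2)+1$ parameters, against $mp$ unknown features. This proves the parameter count suggested in [15], [16] for these networks, with leading constant one as $p$ grows.

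### B. The scale of the medical example

The balanced leukaemia experiment in [3] trains on 80% of 5,176 records and has 256 first-layer units. Consider a sigmoid network of the same widths, trained by (1) without dropout. For almost every dataset of this size, $D+17$ iterations at any one hospital determine every patient record.

## Discussions

The privacy argument in [3] rests on the absence of a party who hears from everyone. But the gradients of all clients reach every model, and for the networks studied here this is enough to determine the data. For sigmoid networks, a fixed connected topology adds at most $D$ iterations to the bound $\lceil m/h\rceil$. The result has three limitations.

First, it is information-theoretic. We give no polynomial-time attack and no bound on the constants in Theorem 1(iv). The required precision may far exceed floating-point precision. Features confined to a grid form a null set and are not covered.

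Second, the initialization must be common and known. Private continuous randomness, such as noise added for differential privacy, lies outside the theorems.

Finally, the threshold is exact only for sigmoid networks with large $p$, and only for the view defined above. A client who also uses its neighbors' messages may succeed sooner. We do not claim that the bound in Theorem 2 is optimal.

## Materials and Methods

We use three published results. Fields of functions are subfields of the fraction field of the real-analytic functions on a ball in $\mathbb R^N$. Functions are called *$\mathbb Q$-independent* if no nonzero rational combination of them is constant.

**Ax's theorem** [18, Theorem 3]. If $\psi_1,\dots,\psi_J$ are $\mathbb Q$-independent analytic functions of $x$, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\psi,e^{\psi})\ge J+\operatorname{rank}(\partial\psi/\partial x).$$

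We use the consequence

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,\psi,e^{\psi})\ge N+J. \tag{4}$$

To derive it, append functions $\theta_1x_1,\dots,\theta_Nx_N$, choosing each real $\theta_j$ outside a countable set so that $\mathbb Q$-independence is kept. Ax's bound becomes $J+2N$. Deleting the $N$ new exponentials lowers the transcendence degree by at most $N$.

**Rado's theorem** [19]. Subspaces $V_1,\dots,V_m$ of a finite-dimensional space contain linearly independent vectors $v_i\in V_i$ if and only if $\dim\sum_{i\in I}V_i\ge|I|$ for every $I$.

**Analytic stratification** [20, Section 2]. A real-analytic set is a countable union of analytic submanifolds.

Let $Y$ and $Y'$ be analytic maps on Euclidean spaces. Stratify $\{(X,X'):Y(X)=Y'(X')\}$ and apply Sard's theorem to the projection of each piece onto $X$. A submersion has local analytic sections, so we obtain:

**(S)** For almost every $X_0$ and every $X_0'$ with $Y(X_0)=Y'(X_0')$, there is an analytic map $\varphi$ on a ball around $X_0$ such that $\varphi(X_0)=X_0'$ and $Y=Y'\circ\varphi$.

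**Ideas taken from earlier work.** Matching sigmoid units, in particular through their complex poles, comes from work on identifying a network from its input–output map [21], [22]. There the input can be varied freely. Here the arguments of the sigmoids are tied together by training, and Ax's theorem is what allows them to be treated as free variables. Reading an input from the ratio of a weight gradient to a bias gradient is due to [5].

## Supplementary Information

### S1. Comparing two computations

A *program* with input $X\in\mathbb R^{m\times p}$ has a finite ordered set of *gates*. Gate $g$ has an indeterminate $\mathsf s_g$ and a real polynomial $\mathsf z_g$ in $X$ and the earlier indeterminates. Evaluating in order gives analytic functions

$$z_g=\mathsf z_g(X,s),\qquad s_g=\sigma(z_g).$$

The output is a list of polynomials in $(X,\mathsf s)$, whose evaluation is $Y$.

A program is *free* if no nonzero rational combination of the $\mathsf z_g$ is a constant polynomial. It is *revealing* if it is free and its output includes, up to signs and additive constants, the entries of a product $SX$. Here $S(X,\mathsf s)$ must be a polynomial matrix with $m$ columns such that $S(0,\mathsf s)$ has rank $m$ over $\mathbb R(\mathsf s)$.

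**Lemma 1.** *(a) In a free program, the $z_g$ are $\mathbb Q$-independent on every ball. The entries of $X$ together with the $s_g$ are algebraically independent over $\mathbb R$.*

*(b) In a revealing program, the entries of $X$ are algebraic over $\mathbb R(Y,s)$, and the differential of $Y$ is injective almost everywhere.*

*Proof.* (a) Suppose $z_1,\dots,z_j$ are $\mathbb Q$-independent, where $j\ge0$. The field $\mathbb R(X,s_1,\dots,s_j)$ contains these functions and their exponentials. By (4), its $mp+j$ generators are algebraically independent. A constant rational combination of $z_1,\dots,z_{j+1}$ is therefore a constant polynomial, so it is trivial. Induction proves (a).

(b) Differentiate $SX$ in $X$ with $\mathsf s$ held fixed. At $X=0$ the Jacobian is $S(0,\mathsf s)\otimes I_p$, which has rank $mp$. By (a) and the Jacobian criterion, $mp$ entries of $Y$ are algebraically independent over $\mathbb R(s)$. They form a transcendence basis of $\mathbb R(X,s)$ over $\mathbb R(s)$, which proves the first claim.

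Since $\sigma'=\sigma(1-\sigma)$, the chain rule expresses the true Jacobian of $SX$ by polynomials in $(X,\mathsf s)$. Every term in which $S$ is differentiated has an entry of $X$ as a factor. Setting $X=0$ again gives $S(0,\mathsf s)\otimes I_p$. Some maximal minor is thus a nonzero polynomial. By (a) it is a nonzero analytic function, and its zero set is null. ∎

**Lemma 2.** *Let one program be revealing, and let a second have input $X'\in\mathbb R^{m'\times p}$ with $m'\le m$. Suppose $Y=Y'\circ\varphi$ on a ball, with $\varphi$ analytic. Regard all primed quantities as functions of $X$ through $X'=\varphi(X)$.*

*(a) Then $m'=m$, and the entries of $X'$ are algebraically independent over $\mathbb R(s,s')$.*

*(b) Suppose an output coordinate is given in the two programs by polynomials $\beta(\mathsf s)$ and $\beta'(\mathsf s')$ that do not involve the inputs. If $\mathsf s_g$ occurs in $\beta$, then $z'_{g'}=cz_g$ for an odd integer $c$ and some $\mathsf s'_{g'}$ occurring in $\beta'$.*

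*(c) If the second program is free, the $s'_{g'}$ are algebraically independent. In that case the gates occurring in $\beta$ and $\beta'$ correspond bijectively, with $z'_{g'}=\pm z_g$.*

*Proof.* (a) Subtract from each $z_g$ and $z'_{g'}$ its value at the center of the ball. Let $\psi_1,\dots,\psi_J$ be a $\mathbb Z$-basis of the additive group these functions generate, and put $\xi_j=e^{\psi_j}$. The $\psi_j$ are $\mathbb Q$-independent. All $s_g$ and $s'_{g'}$ lie in $\mathbb R(\xi)$, so all $\psi_j$ lie in $\mathbb R(X,X',\xi)$. By (4),

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(X,X',\xi)\ge mp+J.$$

By Lemma 1(b), $X$ is algebraic over $\mathbb R(Y,s)$. Because the outputs agree, this field lies in $\mathbb R(X',\xi)$. Hence $\mathbb R(X',\xi)$ already has transcendence degree at least $mp+J$. It has only $m'p+J$ generators. So $m'=m$ and these generators are algebraically independent.

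(b) Write $z_g=\lambda_g(\psi)$ and $z'_{g'}=\lambda'_{g'}(\psi)$, using affine forms with integer linear coefficients and real constants. Since the $\xi_j$ are algebraically independent, $\beta(s)=\beta'(s')$ is an identity of rational functions in $\xi$. Substituting $\xi=e^\zeta$ gives an identity of meromorphic functions on $\mathbb C^J$:

$$\beta\big(\sigma(\lambda(\zeta))\big)=\beta'\big(\sigma(\lambda'(\zeta))\big).$$

By Lemma 1(a), the linear parts of the $\lambda_g$ are linearly independent. On the hyperplane $H=\{\lambda_g=\mathrm i\pi\}$, the other unprimed forms therefore take arbitrary values. So the leading coefficient of $\beta$ in $\mathsf s_g$ does not vanish identically on $H$, and the left side has a pole along $H$.

The right side is holomorphic outside the hyperplanes $\{\lambda'_{g'}=c\,\mathrm i\pi\}$, where $c$ is odd and $g'$ occurs in $\beta'$. This family is locally finite, so $H$ is one of its members. Thus

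$$\lambda'_{g'}-c\,\mathrm i\pi=\theta(\lambda_g-\mathrm i\pi)$$

for some $\theta$. The linear parts show that $\theta$ is real. The imaginary constants then give $\theta=c$, and so $\lambda'_{g'}=c\lambda_g$.

(c) Suppose $z'_1,\dots,z'_j$ are $\mathbb Q$-independent. Their exponentials are constant multiples of Laurent monomials in $\xi$ with independent exponent vectors. By the proof of (a), $X',s'_1,\dots,s'_j$ are algebraically independent. Freeness then makes $z'_1,\dots,z'_{j+1}$ $\mathbb Q$-independent. By induction, both properties hold for all primed gates.

The pole argument now applies in both directions. Applying it twice to a gate gives a gate of the same program equal to $cc'$ times the original, with $c,c'$ odd integers. Independence forces it to be the same gate, and $cc'=1$. ∎

### S2. Proof of Theorem 3

A run is a program with a gate $(e,l,u)$ for each event, layer and unit, ordered by event and then by layer. Let $U_e^l$ denote the weight blocks of $w_e$. Backpropagation gives

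$$\delta_e^L=\mathsf s_e^L-y_{i(e)},\qquad \delta_e^l=\mathsf s_e^l\odot(1-\mathsf s_e^l)\odot(U_e^{l+1})^\top\delta_e^{l+1}.$$

The gradient has blocks $\delta_e^l(\mathsf s_e^{l-1})^\top$ and $\delta_e^l$, where $\mathsf s_e^0=x_{i(e)}$. By induction, $X$ does not occur in the polynomials $\delta_e^l$, in the gates of layers $l\ge2$, or in any model block other than $U^1$.

Write $\delta_{e,u}$ for the entries of $\delta_e^1$. Let $v_u$ and $b_u$ be the initial weight vector and bias of first-layer unit $u$. By (2),

$$\mathsf z_{e,1,u}=\alpha_e\big(\langle v_u,x_{i(e)}\rangle+b_u\big)-\sum_f\Phi_{ef}\,\delta_{f,u}\big(\langle x_{i(f)},x_{i(e)}\rangle+1\big). \tag{5}$$

After subtracting $\alpha_ow^0$, the observed first-layer weights and biases are $-SX$ and $-S\mathbf 1$, where

$$S_{(o,u),i}=\sum_{f\in E_i}\Phi_{of}\,\delta_{f,u}.$$

To *silence* an event $f$ is to substitute $\mathsf s_f^L=y_{i(f)}$, which makes its gradient zero. If all events other than $e$ are silenced, then $w_e=\alpha_ew^0$ and

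$$\delta_{e,u}=\alpha_e^{L-1}(\mathsf s_e^L-y_{i(e)})\sum_{u_1=u,\,u_2,\dots,u_L}\ \prod_{l<L}U^{l+1}_{u_{l+1}u_l}\,\mathsf s_{e,l,u_l}(1-\mathsf s_{e,l,u_l}). \tag{6}$$

Here the $U^l$ are the initial weights, whose entries are nonzero. Different paths contribute different monomials. So (6) involves $\mathsf s_{e,1,u}$ and every $\mathsf s_{e,l,v}$ with $l\ge2$.

**Lemma 3.** *For every run:*

*(a) the polynomials $\delta_{e,u}$ are algebraically independent;*

*(b) every $\mathsf s_g$ occurs in some entry of $S\mathbf 1$;*

*(c) the program is free;*

*(d) under (3), the program is revealing.*

*Proof.* (a) Order the pairs $(e,u)$ lexicographically. The variable $\mathsf s_{e,1,u}$ occurs in $\delta_{e,u}$ and in no earlier member of the list.

(b) Given $e$, choose $o$ by (R1) and silence all other events. Entry $(o,u)$ of $S\mathbf 1$ becomes $\Phi_{oe}$ times (6).

(c) Suppose $\sum q_g\mathsf z_g$ is constant, with rational $q_g$. By (5), its part of degree two in $X$ gives

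$$\sum_{f,u}\delta_{f,u}\Big\langle x_{i(f)},\ \sum_eq_{e,1,u}\Phi_{ef}\,x_{i(e)}\Big\rangle=0.$$

By (a), each inner product vanishes identically. Hence $\sum_{e\in E_i}q_{e,1,u}\Phi_{ef}=0$ for all $i,f,u$. Applying (R2) to the last $e\in E_i$ with $q_{e,1,u}\ne0$ shows that only the first event of $E_i$ can have a nonzero coefficient. For that event, the part of degree one in $x_i$ gives $\sum_uq_{e,1,u}v_u=0$. By Assumption 2, all first-layer coefficients vanish.

If a nonzero coefficient remains, let $e$ be the last event that has one. For $l\ge2$, the coefficient of $\mathsf s_{e,l-1,v}$ in the sum is $\sum_uq_{e,l,u}(U_e^l)_{uv}$, which must vanish. Silencing the earlier events gives a rational relation among the rows of the initial $U^l$. So all $q_{e,l,u}$ vanish, a contradiction.

(d) By (a), the rank of $S$ is its largest rank over real values of the $\delta_{f,u}$. As these vary, the columns range independently over the spaces $V_i\otimes\mathbb R^h$, where $V_i$ is spanned by the vectors $(\Phi_{of})_{o\in O}$ with $f\in E_i$. Rado's theorem and (3) give rank $m$. ∎

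We now prove the theorem. By (S), it suffices to treat an identity $Y=Y'\circ\varphi$ on a ball, with $X'=\varphi(X)$ analytic.

*Step 1: the gates agree.* Apply Lemmas 2 and 3 to the observed first-layer biases. They give $m'=m$ and a bijection between all gates of the two runs, with $z'_{g'}=\pm z_g$. Each $s'_{g'}$ is therefore $s_g$ or $1-s_g$. Put $\mathbb F=\mathbb R(s)=\mathbb R(s')$. The entries of $X'$ are algebraically independent over $\mathbb F$.

*Step 2: the features agree.* Equality of the views gives $SX=S'X'$ and $S\mathbf 1=S'\mathbf 1$. Multiplying by a left inverse of $S$ over $\mathbb F$ gives

$$X=QX',\qquad Q\mathbf 1=\mathbf 1,\qquad Q\in\mathbb F^{m\times m}.$$

Take a gate $(e,1,u)$ with $i(e)=i$, and regard (5) as a polynomial in $X'$ over $\mathbb F$. Its part of degree one is

$$\alpha_e\sum_jQ_{ij}\langle v_u,x'_j\rangle.$$

This is nonzero, because $\sum_jQ_{ij}=1$. Gates of deeper layers lie in $\mathbb F$, so the matching primed gate is a first-layer gate $(e',1,u')$. Its part of degree one is $\alpha'_{e'}\langle v_{u'},x'_j\rangle$, where $j=i'(e')$.

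Row $i$ of $Q$ therefore has a single nonzero entry, which must equal 1. This gives $x_i=x'_j$ and $\alpha_ev_u=\pm\alpha'_{e'}v_{u'}$. By Assumption 2 and positivity of the $\alpha$'s, we get $u'=u$, the sign is positive, and $\alpha'_{e'}=\alpha_e$.

The $x_i$ are distinct functions, so after renumbering $X'=X$. Then $(S-S')X=0$ gives $S=S'$. The same comparison of degrees shows that every primed first-layer gate is matched to an unprimed one. Taking $u=1$ gives a bijection $e\mapsto e'$ that preserves the record and $\alpha$, with $z_{e,1,1}=z'_{e',1,1}$.

*Step 3: the labels and coefficients agree.* We induct along $E$. Suppose that every $f<e$ has the same model and label as $f'$, and hence the same gradient. The part of degree zero in $X$ of $z_{e,1,1}=z'_{e',1,1}$ gives

$$\sum_{f<e}\Phi_{ef}\,\delta'_{f',1}=\sum_f\Phi'_{e'f'}\,\delta'_{f',1}.$$

The functions $\delta'_{f',1}$ are linearly independent by Lemmas 2(c) and 3(a). So $\Phi'_{e'f'}=\Phi_{ef}$ for all $f$, and $w'_{e'}=w_e$. It remains to compare the labels of $i=i(e)$. Choose $o$ with $\Phi_{oe}>0$.

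If $L=1$, then $S_{(o,1),i}=\sum_{f\in E_i}\Phi_{of}(s_f^1-y_i)$. This is positive if $y_i=0$ and negative if $y_i=1$. The corresponding weak inequalities hold for $S'$. Since $S=S'$, we get $y'_i=y_i$.

If $L\ge2$, write $\delta_{e,1}=(s_e^L-y_i)\gamma$ and $\delta'_{e',1}=(s_e^L-y'_i)\gamma$. The factor $\gamma\ne0$ is the same in both, since the models and features agree. Consider the polynomial identity in $s$

$$\sum_f\Phi_{of}\,\delta_{f,1}=\sum_f\Phi'_{of'}\,\delta'_{f',1}. \tag{7}$$

On both sides, term $f$ is divisible by $s_{f,1,1}$. Set $s_{f,1,1}=0$ for all $f>e$. This removes the terms with $f>e$ and leaves the others unchanged. Of the remaining terms, only term $e$ involves $s_{e,1,1}$. Hence

$$\Phi_{oe}(s_e^L-y_i)\gamma=\Phi'_{oe'}(s_e^L-y'_i)\gamma,$$

which forces $y'_i=y_i$. This completes the induction.

For every $L$ we now have $\delta'_{f',1}=\delta_{f,1}$ for all $f$. Identity (7), which expresses equality of the observed biases, then gives $\Phi'_{of'}=\Phi_{of}$ for all $o$ and $f$. ∎

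### S3. Proofs of Theorem 1 and Corollary 1

*The algorithms are runs.* Each algorithm considered has the form

$$w_k(t+1)=\sum_jA_{kj}(t)w_j(t)-\sum_jB_{kj}(t)g_j(t),$$

where $g_j(t)$ is the mean loss gradient at $w_j(t)$ over a nonempty batch $\mathcal B_j(t)$.

- DeceFL has $A(t)=W(t)-\rho\eta_tI$ and $B(t)=\eta_tI$.
- FedAvg and SL have $A(t)=(1-\rho\eta_t)M(t)$ and $B(t)=\eta_tM(t)$. Here $M(t)=\mathbf 1\mathbf 1^\top/K$ at the last step of a round, and $M(t)=I$ otherwise.

In all cases $A(t)$ and $B(t)$ are nonnegative, $B(t)$ has a positive diagonal, and $A(t)$ is positive wherever $B(t)$ is.

The events are the pairs $(i,\tau)$ with $i\in\mathcal B_{k(i)}(\tau)$, ordered by time with ties broken arbitrarily. The coefficient of $w^0$ in $w_k(t)$ is $\prod_{\tau<t}(1-\rho\eta_\tau)>0$. For $\tau<t$, the coefficient $\Phi$ of event $(i,\tau)$ in $w_k(t)$ is

$$\frac{[A(t-1)\cdots A(\tau+1)B(\tau)]_{k,k(i)}}{|\mathcal B_{k(i)}(\tau)|}. \tag{8}$$

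Keep only the events with a positive coefficient in some observed model, so that (R1) holds. If (8) is positive, so is $[A(t-1)\cdots A(\tau)]_{k,k(i)}$. Every event that enters the model of a kept event is therefore kept, and (2) remains valid. For (R2), take $f$ to be an event of the same client at the preceding time.

If a rival has records with no kept event, discard them. The conclusion that $m$ records remain then shows that none was discarded. There are countably many choices of a rival's schedule, owners and labels, so the union of the exceptional sets in Theorem 3 is null.

*Proof of Theorem 1(i).* Under Assumption 1, the coefficient of $(i,\tau)$ in $w_1(t)$ is positive exactly when

$$t\ge\tau+1+d_i. \tag{9}$$

Let $I$ be a nonempty set of records and $d=\min_{i\in I}d_i$. The events of one record at distance $d$ give a triangular submatrix of $\Phi$ of rank $T-d$. Since $|I|\le m_{\ge d}\le h(T-d)$, condition (3) holds, and Theorem 3 applies.

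*(ii)* Among the events of one record, $\Phi_{(i,\tau),(i,\tau')}>0$ exactly when $\tau'<\tau$. The bijection of events therefore preserves $\tau$. If $T\ge D+3$, all events with $\tau\le2$ are kept, and

$$\Phi_{(i,1),(j,0)}=\frac{\eta_0}{m_{k(j)}}\mathbf 1\{k(i)=k(j)\},\qquad \Phi_{(i,2),(j,0)}=\frac{\eta_0}{m_{k(j)}}(W-\rho\eta_1I)_{k(i),k(j)}.$$

The first formula determines the partition into clients, and the second then determines $W$. Client 1 owns exactly the records that enter $w_1(1)$.

*(iii)* If $T<T_*$, some $d\le D$ satisfies $n\max(T-d,0)<p\,m_{\ge d}$. Records at distance at least $d$ affect only $w_1(d+1),\dots,w_1(T)$. Their columns in the Jacobian of $Y$ are thus linearly dependent at every $X$. Outside a null set, the analytic map $Y$ has locally constant rank. The constant rank theorem gives a fiber of positive dimension.

*(iv)* Exclude also the null set where the differential of $Y$ is not injective, using Lemma 1(b). Suppose the claim fails. Then there are rivals with view errors $\varepsilon_\nu\to0$ that violate it with $C=\nu$. Along a subsequence, their mixing matrix, owners and labels are fixed, and their features $X'_\nu$ converge.

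The limit rival has the true view. By Theorem 3, after renumbering, it has the true labels, its view map is $Y$, and its feature matrix is $X$. Injectivity of the differential gives $\|X'_\nu-X\|\le C_0\varepsilon_\nu$ for a fixed $C_0$ and all large $\nu$. This is a contradiction.

*Equality of the thresholds.* Since $n\ge hp$, we have $T_*\le T^*$. Suppose $p\ge(n-hp)m/h$. For $1\le M\le m$, put $j=\lceil M/h\rceil-1$. Then $hj\le M-1$, and

$$nj=hpj+(n-hp)j<p(M-1)+p=pM.$$

So $\lceil pM/n\rceil=\lceil M/h\rceil$ for all such $M$, and $T_*=T^*$. ∎

*Proof of Corollary 1.* Let the observation times be $t_1<\dots<t_R$. It suffices to find, for every record $i$ and every $j$, an event of $i$ that enters observation $j$ and no earlier one. Each record then gives a triangular submatrix of rank $R$, and (3) follows from $hR\ge m$.

In (a), take $(i,t_j-1-d_i)$.

In (b), take $(i,(j-1)P)$. The set of clients this event has reached never shrinks. It gains a member every $B$ steps until it contains all clients, which happens by time $jP$.

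In (c), take any use of record $i$ in the round that ends at $t_j$. ∎

### S4. Proof of Theorem 2

Use the kept events and the coefficients of Section S3, and index observations by $t\le T$. Call $\tau+1+d_i$ the *arrival time* of $(i,\tau)$. By (9), it is the first $t$ with $\Phi_{t,(i,\tau)}>0$. By (8) and the triangle inequality for graph distance, the model at an event involves only events with earlier arrival times.

*Freezing the slopes.* Fix the slope, $\kappa$ or 1, of every hidden unit on every record at every time up to $T$. There are finitely many such patterns, and every execution agrees with one of them. It suffices to prove the claim for each pair of patterns, allowing all values of $X$ and $X'$.

With the slopes fixed, the output preactivation at event $e$ is a polynomial $\Lambda_e(w,x)$. It has nonnegative coefficients and is affine in $x$. Put

$$z_e=\Lambda_e(w_e,x_{i(e)}),\qquad r_e=s_e-y_{i(e)},\qquad G_e=\nabla_w\Lambda_e(w_e,x_{i(e)}).$$

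This defines a program with one gate per event, and

$$w_a=\alpha_aw^0-\sum_f\Phi_{af}\,r_fG_f. \tag{10}$$

The $b^L$ entry of $G_e$ is 1. If its $b^1$ block is $\gamma_e$, then its $U^1$ block is $\gamma_ex_{i(e)}^\top$.

Regard these quantities as polynomials in $(X,r)$, and let a bar denote the value at $r=0$. The vector $\bar\gamma_e$ does not depend on $X$, and

$$\frac{\partial z_e}{\partial r_f}\Big|_{r=0}=-\Phi_{ef}\langle\bar G_e,\bar G_f\rangle. \tag{11}$$

*Step 1: live patterns give free programs.* Treat $w^0$ as a variable for the moment. The entries of $\bar G_e$ have nonnegative coefficients in $(w^0,X)$. The $b^L$ entry shows that $\langle\bar G_e,\bar G_f\rangle$ is never the zero polynomial. Liveness supplies a path of nonzero slopes through the network, so $\bar\gamma_e\ne0$. For consecutive events $f,e$ of one record it supplies a common path, so $\langle\bar\gamma_e,\bar\gamma_f\rangle\ne0$.

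Let $q\ne0$ be a rational vector, and choose $q_{(i,\tau)}\ne0$ with $\tau$ maximal. If $\tau=0$, then $x_i$ occurs in exactly one term of $\sum q_ez_e$.

If $\tau\ge1$, put $f=(i,\tau-1)$. By (11), the derivative of $\sum q_ez_e$ in $r_f$ at $r=0$ is a nonzero multiple of

$$\sum_{j:\,k(j)=k(i)}q_{(j,\tau)}\langle\bar G_{(j,\tau)},\bar G_f\rangle.$$

The terms with $j\ne i$ have degree at most one in $x_i$. The inner product with $j=i$ has nonnegative coefficients and contains $\langle\bar\gamma_{(i,\tau)},\bar\gamma_f\rangle\|x_i\|^2$. So the sum is nonzero.

In both cases, some nonconstant monomial of $\sum q_ez_e$ in $(X,r)$ has a coefficient that is a nonzero polynomial in $w^0$. There are countably many choices of $q$, horizon, pattern, network, owners and labels. Hence, for almost every $w^0$, every live pattern gives a free program in which all $\bar\gamma_e$ and all $\langle\bar G_e,\bar G_f\rangle$ are nonzero. Fix such a $w^0$.

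*Step 2: the true program is revealing at every horizon from $m$ to $T$.* Up to constants, the observed first-layer weights are $-SX$, with

$$S_{(t,u),i}=\sum_{f\in E_i}\Phi_{tf}\,r_f\gamma_{f,u}.$$

The part of $S$ of degree one in $r$ is obtained by replacing $\gamma_f$ with $\bar\gamma_f$.

Number the records by nondecreasing distance, so that $d_i\le i-1$. In the degree-one part, set $r_f=1$ for the events $f=(i,i-1-d_i)$, and set the other $r_f$ to zero. Column $i$ then vanishes in the row blocks $t<i$ and is nonzero in block $t=i$. The columns are independent. So some $m\times m$ minor of $S(0,\mathsf s)$ has a nonzero part of degree $m$ in $r$.

*Step 3: the gates agree.* By (S), assume $Y=Y'\circ\varphi$ on a ball. Lemma 2(a) gives $m'=m$. The output bias of $w_1(t)$ is a constant minus $\sum_e\Phi_{te}r_e$. It does not involve $X$, and at $t=T$ every gate occurs in it.

A live rival is free by Step 1. A rival with the same $W$ and $m_k$ has the same number of gates as the true program. By Lemma 2(b), these gates are nonzero multiples of the $\mathbb Q$-independent functions $z_e$, one for each $e$. Such a rival is therefore free as well.

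Lemma 2(c) gives a bijection $e\mapsto e'$ with $z'_{e'}=\pm z_e$. Comparing coefficients of $s_e$ in the output biases gives $\Phi_{te}=\pm\Phi'_{te'}$, with the same sign. Since $\Phi_{Te}>0$ and $\Phi'\ge0$, the sign is positive. Thus $s'_{e'}=s_e$ and $\Phi'_{te'}=\Phi_{te}$ for all $t$. In particular, arrival times are preserved.

*Step 4: the features agree.* Let $\mathbb F_t$ be the field generated over $\mathbb R$ by the $s_e$ with arrival time at most $t$. Since $T-1\ge m$, Lemma 1(b) at horizon $T-1$ shows that $X$ is algebraic over $\mathbb F_{T-1}(X')$. The $mp$ entries of $X$ are algebraically independent over $\mathbb F_{T-1}$, and $X'$ also has $mp$ entries. Hence $X'$ is algebraic over $\mathbb F_{T-1}(X)$.

By Lemma 1(a), the $s_e$ arriving at time $T$ are therefore algebraically independent over $\mathbb F_{T-1}(X,X')$. This field contains the entries of all $G_e$ and $G'_{e'}$. Comparing the coefficients of these $s_e$ in (10) for $w_1(T)$ gives $G_e=G'_{e'}$. Since $\gamma_e\ne0$, the $U^1$ and $b^1$ blocks give $x_{i(e)}=x'_{i'(e')}$.

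Every record has an event arriving at time $T$, so after renumbering $X'=X$. The same comparison can now be made in each $w_1(t)$, over $\mathbb F_{t-1}(X)$. It gives $G_e=G'_{e'}$ and $i'(e')=i(e)$ for all events.

*Step 5: the labels and the network agree.* Subtracting the two versions of (10) gives

$$\sum_e\Phi_{te}\big(y_{i(e)}-y'_{i(e)}\big)G_e=0\qquad(t\le T).$$

Suppose some labels differ. Among the records concerned, let $I$ be those at the smallest distance $d$, and take $t=d+1$. The $U^1$ block of the identity becomes

$$\sum_{i\in I}\Phi_{t,(i,0)}(y_i-y'_i)\,\bar\gamma_{(i,0)}\,x_i^\top=0.$$

Each $x_i$ is multiplied by a nonzero constant vector, so this cannot hold on a ball. The labels therefore agree, and $r'_{e'}=r_e$.

Finally, $z_e=z'_{e'}$ is a polynomial identity in $(X,r)$ by Lemma 1(a). Formula (11) and $\langle\bar G_e,\bar G_f\rangle\ne0$ give $\Phi'_{e'f'}=\Phi_{ef}$. The proof of Theorem 1(ii) uses only the coefficients $\Phi$, so it applies unchanged. ∎
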